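# Cutting planes from relaxations with few inequalities: a strict hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider cutting-plane proofs in which a step may add any inequality valid for the integer points of a relaxation made of at most $k$ known inequalities. For every $k\ge2$ we construct infeasible systems of $k+2$ inequalities in 0/1 variables that are refuted in two steps using relaxations with $k+1$ inequalities, but need arbitrarily many steps, as the number of variables grows, using relaxations with $k$. The construction also yields a smooth nondecreasing function of $k+1$ variables that is not a superposition of nondecreasing functions of $k$ variables. For pure 0/1 programs the gap between $k$ and $k+1$ is at most polynomial in the number of variables. These results answer two questions of Filmus, Hrubeš, and Lauria. With one continuous variable, the gap for the exact derivation of an inequality can be exponential.

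**Keywords** Integer programming · Polyhedral relaxations · Cutting-plane proofs · Superpositions of functions

**Mathematics Subject Classification** 90C10 · 90C11 · 03F20 · 05D10 · 26B40

## 1 Introduction

Fix a set $S\subseteq\mathbb R^n$. A linear inequality *follows* from other linear inequalities, its *premises*, if it holds at every point of $S$ that satisfies them. A *$k$-derivation* from a system $Ax\le b$ is a finite sequence of linear inequalities, each of which follows from at most $k$ premises taken from the system or from the earlier terms. Its *length* is the number of its terms, and it is a *$k$-refutation* if it ends with $0\le-1$.

A step may therefore add any inequality valid for $R\cap S$, where $R$ is a relaxation defined by $k$ known inequalities. Coefficients are arbitrary reals, and the cost of checking a step is ignored. Our main result is that every increase of $k$ gives an unbounded saving.

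**Theorem 1** *For all integers $k\ge2$ and $t\ge1$ there are an integer $n$ and a system of $k+2$ inequalities with integer data that, for $S=\{0,1\}^n$, has a $(k+1)$-refutation of length $2$ and no $k$-refutation of length at most $t$.*

The number $k+2$ cannot be lowered. If $k+1$ inequalities have no 0/1 solution, then an inequality contradicting the last one follows from the other $k$.

The proof has a consequence for Hilbert's thirteenth problem. By the theorem of Kolmogorov and Arnold [16], every continuous function on a cube is a superposition of continuous functions of two variables. The monotone analogue is false. Here "nondecreasing" means nondecreasing in each variable.

**Corollary 1** *For every $k\ge2$ there is a nondecreasing $C^\infty$ function on $[0,1]^{k+1}$ that is not a finite superposition of nondecreasing functions of at most $k$ variables, even if these may be discontinuous.*

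The dimension $n$ in Theorem 1 comes from Ramsey theory, and we obtain no useful rate of growth. The next theorem shows that the saving is never more than polynomial in $n$.

**Theorem 2** *There is an absolute constant $\gamma$ with the following property. Let $n\ge2$, $S\subseteq\{0,1\}^n$ and $2\le k\le q$. An inequality that has a $q$-derivation of length $t$ has a $k$-derivation, from the same system, of length at most $t\,(\gamma n^2\log n)^{q-k}$.*

One continuous variable is enough to destroy this bound.

**Theorem 3** *Let $k\ge2$, $m\ge1$ and $S=\{0,1\}^{2km}\times I$, where $I$ is an interval containing $[0,1]$. Write the variables as $(u,y)$ and split $u$ into $k$ groups of $2m$ variables. Let $x_i(u)$ be $1-m$ plus the sum of the variables in group $i$. The inequality $y\le0$ follows from the $k+1$ inequalities*
$$
y\le x_i(u)\quad(i=1,\dots,k),\qquad y\le k-\sum_{i=1}^k x_i(u),\tag{1}
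$$
*but every $k$-derivation of it from (1) has length at least $2^{\lfloor m/(k+1)\rfloor}/(2m+1)$.*

Theorem 3 concerns $y\le0$ exactly, and makes no claim about approximations of it. Section 2 contains the proofs of Theorem 1 and Corollary 1, and Section 3 those of Theorems 2 and 3.

The motivation comes from disjunctive programming. Let $P=\{x\in\mathbb R^n:Ax\le b\}$, and let $L$ be a full-dimensional polyhedron with $h\ge2$ facets and no point of $S$ in its interior. Conforti and Del Pia [4] extended a theorem on splits by Andersen, Cornuéjols, and Li [2]. They showed that $\overline{\operatorname{conv}}(P-\operatorname{int}L)$ is determined by the relaxations of $P$ with $n(h-1)$ rows, and that fewer rows may not suffice. That bound concerns a single step. We ask how small the relaxations can be when several steps are allowed.

By Farkas' lemma, an inequality valid for $P-\operatorname{int}L$ follows from $h$ nonnegative combinations of rows, one for each facet of $L$. By Carathéodory's theorem each combination needs at most $n+1$ rows. Such a cut therefore has an $h$-derivation of length at most $hn+1$. For pure 0/1 programs and fixed $h$, Theorem 2 lowers $h$ to $2$ at polynomial cost. For mixed 0/1 programs and $h\ge3$, it cannot even be lowered to $h-1$ at subexponential cost, because the cut in Theorem 3 comes from a lattice-free set with $k+1$ facets.

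For $S=\mathbb Z^n$, the closure given by relaxations with $k$ inequalities was introduced by Basu and Jiang [3]. For general integer and continuous variables, limits of small disjunctions were shown by Cook, Kannan, and Schrijver [5], Jörg [15], Li and Richard [17], and Dash and Günlük [6]. System (1) is the example of [5,17] with its integer variables written as sums of binary ones. The infinite-rank arguments of those papers do not apply to it, since mixed 0/1 programs always admit finite $2$-derivations.

For $S=\{0,1\}^n$, our derivations are the semantic cutting-plane proofs studied by Filmus, Hrubeš, and Lauria [8]. They ask whether $q$-refutations can be polynomially simulated by $k$-refutations when $2\le k<q$. By Theorem 1 the answer is no if only inequalities are counted. By Theorem 2 it is yes if variables are counted as well. They also ask whether every nondecreasing function is a superposition of nondecreasing functions of two variables, which Corollary 1 answers.

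The closest earlier result we know is due to Hrubeš and Pudlák [14]. In a monotone real circuit with $n$ Boolean inputs, they replace a gate with $q$ inputs by $O(n^{q-2})$ gates with two inputs. Theorem 2 is a counterpart of this for linear inequalities.

## 2 Proof of main result

Fix $k\ge2$ and $t\ge1$, and let $r=\lfloor k/2\rfloor+1$, so that $k\in\{2r-2,2r-1\}$. Our system will say that a point of a certain finite set lies in one of a family of boxes that miss this set. We use Ramsey theory to make all the inequalities of a short refutation lexicographic. We then show that, for a suitable box, each of them can control only one side.

For a positive integer $m$, let
$$
J=\{j\in\mathbb Z_+^r: j_1+\dots+j_r=m\},\qquad E=\{1,\dots,r\}\times J .
$$
The elements of $E\cup\{0\}$ are called *coordinates*. The coordinate $(i,l)$ lies in *row* $i$ and *column* $l$, and has *level* $l_i$. For $j\in J$, let
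$$
K_j=\{(i,l)\in E: l_i\le j_i\}.
$$
This set contains all of column $j$ and no other entire column.

A *list* is a possibly empty sequence of distinct coordinates, each marked with a sign. It defines a lexicographic preorder on vectors indexed by the coordinates. We write $x\prec x'$ if the two vectors differ somewhere on the list and, at the first such coordinate $e$, the difference $x'_e-x_e$ has the marked sign. We write $x\preceq x'$ if $x\prec x'$ or the vectors agree on the list.

Given a list $\lambda$ and $j\in J$, let $\lambda[j]$ be the longest initial segment of $\lambda$ contained in $K_j$. The coordinate following this segment, if there is one, is the *exit* of $\lambda$. Put $\Delta=\lceil\sqrt m\,\rceil$. We say that $\lambda$ *reaches* row $i$ if $\lambda[j]$ contains some $(i,l)$ with $l_i\ge j_i-\Delta$.

**Lemma 1** *If $m$ is large enough in terms of $k$ and $t$, then for any $t+k+2$ lists there is $j\in J$ for which each of these lists has the following properties.*

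*(L1) It reaches at most one row.*

*(L2) If it contains $(i,j)$, then it contains an earlier coordinate $(i,l)$ with $l_i\ge j_i-\Delta$.*

*(L3) If its exit is the coordinate $0$, then it reaches no row.*

*Proof* We count the vectors $j$ for which a given list $\lambda$ violates each property.

For (L1), fix two rows $i,i'$ and the other $r-2$ entries of $j$. Suppose that $\lambda$ reaches both rows for two such vectors $j,j'$, named so that $\lambda[j]$ is an initial segment of $\lambda[j']$. Then $j_i-\Delta\le j'_i$ and $j_{i'}-\Delta\le j'_{i'}$. Since $j_i+j_{i'}=j'_i+j'_{i'}$, we get $|j_i-j'_i|\le\Delta$. So (L1) fails at most $\binom r2(\Delta+1)(m+1)^{r-2}$ times.

For (L2), fix $i$. Along the list, the levels of the offending coordinates $(i,j)$ increase by more than $\Delta$ each time. So (L2) fails at most $r(m/\Delta+1)$ times.

If (L3) fails, then $\lambda[j]$ is the segment of $\lambda$ preceding $0$. Let $i$ be a row that is reached, and let $a$ be the largest level of row $i$ in this segment. Then $a\le j_i\le a+\Delta$. So (L3) fails at most $r(\Delta+1)(m+1)^{r-2}$ times.

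For fixed $r$ each of these counts is $O(m^{r-3/2})$, while $|J|\ge m^{r-1}/(r-1)!$. ∎

From now on $m$ is fixed as in Lemma 1. Given an integer $M$, a *colored set* is a finite linearly ordered set in which each $r$-element subset has a color in $\{0,\dots,M\}$. Subsets inherit this structure, and isomorphisms preserve both order and colors. We use the theorem of Nešetřil and Rödl and of Abramson and Harrington.

**Theorem 4** [1,19] *For every colored set $B$ and all positive integers $p,\kappa$, there is a colored set $C$ with the following property. However the subsets of $C$ of size at most $p$ are labeled with $\kappa$ labels, $C$ contains a copy of $B$ in which isomorphic subsets of size at most $p$ have equal labels.*

We identify a colored set $C$ with $\{0,\dots,|C|-1\}$. An *array* is a vector $x$ with $x_0\in\{1,\dots,M\}$ and $x_e\in C$ for $e\in E$. It is *proper* if the entries of each column form an $r$-element set of color $x_0$.

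The next lemma is a version, for proper arrays, of the lexicographic Ramsey theorem of Fishburn and Graham [10]. Its last step adapts the pivotal-voter proof of Arrow's theorem [12]; see also [9].

**Lemma 2** *There are an integer $M$ and a colored set $C$ with the following property. Given real functions $f_1,\dots,f_t$ on the proper arrays, there are a set $D_0\subseteq\{1,\dots,M\}$ and pairwise disjoint sets $D_e\subseteq C$, $e\in E$. Each is divided into $t+2$ nonempty consecutive blocks, those of $D_0$ being singletons, and $\Omega=D_0\times\prod_{e\in E}D_e$ satisfies:*

*(a) For every $x\in\Omega$, every $e\in E$, every color and every block of $D_e$, the entry $x_e$ can be replaced by an element of that block so that the column containing $e$ receives that color.*

*(b) Each $f_s$ has a list such that $f_s(x)\le f_s(x')\iff x\preceq x'$ for all proper $x,x'\in\Omega$.*

*Proof* *Construction.* By Ramsey's theorem, choose $M$ so that any labeling of the singletons and pairs of $\{1,\dots,M\}$ with $4^{t3^{|E|}}$ labels is constant on the singletons, and constant on the pairs, of some set of size $t+2$.

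Let $B$ consist of consecutive intervals $D_e$, $e\in E$, each made of $t+2$ blocks of size $N$. A *transversal* is a set containing one element from each of $D_{(1,l)},\dots,D_{(r,l)}$ and nothing else, for some $l\in J$. Color the transversals independently and uniformly at random, and give color $0$ to all other $r$-element sets.

Property (a) consists of polynomially many requirements in $N$, each failing with probability $(1-1/(M+1))^N$. Also, any given coloring of transversals with four elements per interval has at least $\lfloor N/4\rfloor$ independent chances to occur. For large $N$ we can therefore fix $B$ so that (a) holds and:

(c) Every configuration with at most four elements per interval, and with arbitrary colors on its transversals, occurs in $B$.

Apply Theorem 4 with $p=2|E|$. The label of a subset $W\subseteq C$ records the signs of $f_s(x')-f_s(x)$ for all $s$ and all proper $x,x'$ whose entries on $E$ lie in $W$. Entries are specified by their ranks in $W$, so the number of labels is bounded independently of $C$. We work in the resulting copy of $B$, with arrays that satisfy $x_e\in D_e$ for $e\in E$.

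*Only signs matter.* Let $f$ be one of the functions. The sign of $f(x')-f(x)$ now depends only on the *type* of the pair $(x,x')$. The type consists of $x_0$, $x'_0$, the sign vector $\sigma$ of $x'-x$ on $E$, and the colors of the transversals formed from entries of $x$ and $x'$. We show that these colors are irrelevant.

Take two types with the same $x_0,x'_0,\sigma$. Form arrays $x^1,x^2$ with zeroth entry $x_0$, and arrays $z^1,z^2$ with zeroth entry $x'_0$. Where $\sigma_e=0$, let their four entries coincide. Elsewhere let them be distinct, with all differences $z^b_e-x^a_e$ of sign $\sigma_e$. Prescribe the first type for $(x^1,z^1)$ and $(x^2,z^2)$, and the second for $(x^1,z^2)$ and $(x^2,z^1)$.

These prescriptions are consistent. A transversal belonging to two of the pairs is a column of an array shared by them, or a column of all four arrays. In the latter case $\sigma$ vanishes on a column, which forces $x_0=x'_0$. By (c), the configuration occurs in $B$. The identity
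$$
[f(z^1)-f(x^1)]+[f(z^2)-f(x^2)]=[f(z^2)-f(x^1)]+[f(z^1)-f(x^2)]
$$
shows that the two types give the same sign.

Each choice of $x_0\le x'_0$ thus has a table that assigns to every $(s,\sigma)$ either a sign or "does not occur". By the choice of $M$, there is a set $D_0$ of size $t+2$ on which this table depends only on whether $x_0=x'_0$. Consequently
$$
\operatorname{sign}\big(f(x')-f(x)\big)=\phi(x'-x)\qquad\text{for all proper }x,x'\in\Omega,
$$
where $\phi(d)$ depends only on the signs of the entries of $d$.

*Building the list.* Call $d\in\mathbb R^{E\cup\{0\}}$ *admissible* if $d_0=0$ or $d$ vanishes on no entire column. Differences of proper arrays are admissible.

Conversely, suppose that $d$, $d'$ and $d+d'$ are admissible. Then there are three proper arrays in $\Omega$ that are ordered in every coordinate like $0,d,d+d'$. Indeed $|D_0|\ge3$, coinciding columns are required to have the same color, and (c) applies. Hence $\phi$ is defined on all admissible vectors, it is odd, and for such $d,d'$,
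$$
\phi(d)\ge0,\ \phi(d')\ge0\ \Longrightarrow\ \phi(d+d')\ge0,\tag{2}
$$
with a strict conclusion if either hypothesis is strict.

Start from the empty list. We maintain a list $F$ whose lexicographic rule gives $\phi(d)$ for all admissible $d$ that do not vanish on $F$. If $F$ contains an entire column but not $0$, append $0$ with either sign. This is harmless, since every admissible vector vanishing on $F$ has $d_0=0$.

Let $V$ be the space of vectors vanishing on $F$. Call $d\in V$ *generic* if all its other entries are nonzero. Generic vectors are admissible, and every vector of $V$ is a sum of two of them. If $\phi$ vanishes on the generic vectors, then by (2) it vanishes on all admissible vectors of $V$, and the list is complete.

Otherwise, take a generic vector at which $\phi$ is positive and reverse its signs one at a time. Since $\phi$ is odd, we meet generic vectors $g,g'$ that differ in a single coordinate $e$ and satisfy $\phi(g)>0\ge\phi(g')$. The vectors $g$ and $-g'$ have the same sign at $e$, and opposite signs at the other coordinates outside $F$. Hence every $d\in V$ with $d_eg_e>0$ is the sum of a vector with the signs of $g$ and a vector with the signs of $-g'$. If $d$ is admissible, (2) gives $\phi(d)>0$. We append $e$ with the sign of $g_e$ and continue. ∎

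We now construct the boxes. Given finite sets $X,Y\subset\mathbb Z^{k+2}$, a *comparison* is a condition $f(\xi)\le g(\eta)$ on $(\xi,\eta)\in X\times Y$, where $f$ and $g$ are arbitrary real functions. The *initial* comparisons are $\xi_i\le\eta_i$ for $i=1,\dots,k+2$.

**Proposition 1** *There are nonempty finite sets $X,Y\subset\mathbb Z^{k+2}$ such that:*

*(i) No pair in $X\times Y$ satisfies all the initial comparisons.*

*(ii) There is no sequence of at most $t$ comparisons, each implied on $X\times Y$ by at most $k$ initial or earlier ones, whose last term is satisfied by no pair.*

*Proof* Take $M$ and $C$ from Lemma 2, and fix an ordering of each row by nondecreasing level. For an array $x$, let $\nu_i(x)$ be the integer whose digits in base $|C|$ are the entries of row $i$, the first being the most significant. Put
$$
\xi(x)=\big(\nu_1(x),-\nu_1(x),\dots,\nu_r(x),-\nu_r(x),-x_0\big).
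$$
Let $j\in J$, and let $v\in C^{K_j}$ be such that its column $j$ is an $r$-element set, say of color $c$. Prescribing the leading digits of a number confines it to an interval. So there is an integer vector $\eta(j,v)$ such that
$$
\xi(x)\le\eta(j,v)\iff x\text{ agrees with }v\text{ on }K_j\text{ and }x_0\ge c+1 .
$$
We take its last entry to be $-c-1$. No proper array satisfies these conditions.

For odd $k$, let $X$ consist of the vectors $\xi(x)$ with $x$ proper, and let $Y$ consist of all the vectors $\eta(j,v)$. For even $k$, keep only those $\eta(j,v)$ with $c=0$, and delete the last entry of every vector, which is then redundant. In both cases the dimension is $k+2$ and (i) holds.

Suppose that a sequence as in (ii) exists, and call its terms *derived*. Apply Lemma 2 to their left-hand sides, viewed as functions of proper arrays. Each derived comparison obtains a list. Each initial comparison also has a list, namely a row or the single coordinate $0$. Choose $j$ for all these lists by Lemma 1.

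Let $c=\min D_0$ if $k$ is odd, and $c=0$ if $k$ is even. By (a), choose $v\in\prod_{e\in K_j}D_e$ whose column $j$ has color $c$, and none of whose entries lies in a first or last block. We fix $\eta=\eta(j,v)$.

To each comparison we associate a set $H\subseteq\Omega$. For an initial comparison, $H$ consists of all arrays that satisfy it. For a derived one, $H$ consists of the arrays $x$ such that $x\preceq x'$ for some proper $x'\in\Omega$ satisfying it. In both cases $H$ is closed downward in the preorder of its list, and a proper array of $\Omega$ lies in $H$ exactly when it satisfies the comparison.

Consider a comparison with list $\lambda$ and exit $e$, and restrict attention to arrays that agree with $v$ on $\lambda[j]$. Call a block of $D_e$ *split* if such arrays with $x_e$ in this block occur both inside and outside $H$. A derived comparison splits at most one block, because $H$ is closed downward. An initial comparison splits none.

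For every coordinate $e\notin K_j$ we can therefore choose a block $D_e^*$ that no comparison splits. We can do this so that $D_0^*=\{c^*\}$ with $c^*>c$. Then every comparison has the following property.

$(*)$ The arrays of $\Omega$ that agree with $v$ on $\lambda[j]$, and that satisfy $x_e\in D_e^*$ at the exit $e$ if there is one, are either all inside $H$ or all outside $H$.

Every column other than $j$ has a coordinate outside $K_j$. By (a), there is thus an array $x^*$ that agrees with $v$ on $K_j$, satisfies $x^*_e\in D_e^*$ elsewhere, and has color $c^*$ in all columns other than $j$.

The array $x^*$ belongs to the sets of all initial comparisons, while the set of the last derived comparison is empty. Let $\Gamma$ consist of the first derived comparison whose set misses $x^*$, together with its premises. Then $|\Gamma|\le k+1$. We obtain a contradiction by finding a *proper* array that lies on the same side of $H$ as $x^*$ for every member of $\Gamma$.

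*Case 1: some row $i$ is reached by at most one member of $\Gamma$.* By (a), change the entry $(i,j)$ of $x^*$ so that column $j$ has color $c^*$. The resulting array is proper. If $(i,j)$ lies in $\lambda[j]$ for no member of $\Gamma$, we are done by $(*)$.

Otherwise $(i,j)\in\lambda[j]$ for exactly one member. By (L2), its list contains an earlier coordinate $(i,l)$ with $l_i\ge j_i-\Delta$. Using (a), also move the entry $(i,l)$ to the first or last block, keeping the color $c^*$ of column $l$. The array remains proper, and $(i,l)$ is the first coordinate of $\lambda$ at which it differs from $x^*$.

Choose the direction of this move so that the new array precedes $x^*$ if $x^*\in H$, and succeeds $x^*$ otherwise. It then lies on the same side of this $H$ as $x^*$. The other members of $\Gamma$ do not reach row $i$, so their segments contain neither modified coordinate. Both coordinates lie in $K_j$, so neither is an exit. Thus $(*)$ applies to the other members.

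*Case 2: every row is reached by at least two members of $\Gamma$.* By (L1), we have $2r\le|\Gamma|\le k+1$. Hence $k$ is odd, $|\Gamma|=2r$, and every member reaches a row. By (L3), no member has exit $0$.

Since $k$ is odd, $c\in D_0$. By (a), there is an array $x\in\Omega$ with $x_0=c$ that agrees with $v$ on $K_j$, satisfies $x_e\in D_e^*$ for $e\in E\setminus K_j$, and has color $c$ in every column. This array is proper, and $(*)$ applies to every member of $\Gamma$. ∎

*Proof of Theorem 1* Take $X,Y$ from Proposition 1. Introduce 0/1 variables $p_\xi$ for $\xi\in X$ and $p'_\eta$ for $\eta\in Y$, and put
$$
\omega=(|Y|+1)\Big(\sum_\xi p_\xi-1\Big)+\Big(\sum_\eta p'_\eta-1\Big).
$$
A 0/1 point has $\omega=0$ exactly when both sums equal $1$, so these points correspond to the pairs in $X\times Y$. Consider the system
$$
\sum_\xi\xi_i\,p_\xi-\sum_\eta\eta_i\,p'_\eta+\mu_i\,\omega\le0,\qquad i=1,\dots,k+2,
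$$
where $\mu_1=-\mu_2$ is a large integer and the other $\mu_i$ are zero. A 0/1 point with $\omega\ne0$ violates one of the first two inequalities. A 0/1 point with $\omega=0$ violates some inequality by (i).

It follows from the first $k+1$ inequalities that the left-hand side of the last one is at least $1$. This gives a $(k+1)$-refutation of length $2$.

On the 0/1 points with $\omega=0$, every linear inequality is a comparison, and the system consists of the initial comparisons. By (ii), there is no $k$-refutation of length at most $t$. ∎

*Proof of Corollary 1* Given $t$, take $X,Y$ from Proposition 1 applied with $t+1$. Let a bar denote deletion of the last entry. Choose a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. With $\beta=|X|+1$, define
$$
G(z)=\sum_{\xi\in X}\beta^{-\xi_{k+2}}\prod_{i=1}^{k+1}\psi(z_i-\xi_i).
$$
This function is smooth and nondecreasing. For $\xi\in X$ we have $G(\bar\xi)\ge\beta^{-\xi_{k+2}}$. For $\eta\in Y$, property (i) gives $G(\bar\eta)\le|X|\,\beta^{-\eta_{k+2}-1}<\beta^{-\eta_{k+2}}$. Therefore
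$$
\text{no pair satisfies both }\ G(\bar\xi)\le G(\bar\eta)\ \text{ and }\ \xi_{k+2}\le\eta_{k+2}.\tag{3}
$$

Choose $a$ such that all $\bar\xi,\bar\eta$ lie in $[1-a,a]^{k+1}$. Then $G$ is constant on $(-\infty,-a]^{k+1}$ and on $[a,\infty)^{k+1}$. Let $\theta_t$ apply, in each coordinate, the increasing affine map taking $[-a,a]$ onto $I_t=[1/(t+1),1/t]$. Put $G_t=G\circ\theta_t^{-1}$.

If the numbers $\varepsilon_t>0$ decrease fast enough, then $F=\sum_t\varepsilon_tG_t$ is smooth and nondecreasing on $[0,1]^{k+1}$. On $I_t^{k+1}$ it equals $\varepsilon_tG_t$ plus a constant.

Suppose that $F$ is a superposition. Then there are functions $\varphi_1,\dots,\varphi_t=F$, each a nondecreasing function of at most $k$ variables or earlier functions. Each comparison $\varphi_s(\theta_t\bar\xi)\le\varphi_s(\theta_t\bar\eta)$ is implied by at most $k$ initial or earlier ones. By (3), one more step gives the comparison $1\le0$. This contradicts (ii). ∎

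## 3 The size of the gap

The proof of Theorem 2 combines bit scaling, used for the Chvátal rank by Eisenbrand and Schulz [7], with the removal of one hyperplane at a time, as in Fleming et al. [11].

*Proof of Theorem 2* Consider a step with $q\ge3$ premises $a^ix\le b_i$. It suffices to replace it by $O(n^2\log n)$ steps with at most $q-1$ premises, and then to iterate.

Every linear inequality has the same 0/1 solutions as one with integer data of absolute value $2^{O(n\log n)}$ [18]. At the cost of one step, we may thus assume that the conclusion is $g(x)\le-1$, where $g$ is an affine function with such data.

Obtain $g_s$ from $g$ by dividing all coefficients, including the constant term, by $2^s$ and rounding down. On $\{0,1\}^n$ we have
$$
2g_{s+1}\le g_s\le2g_{s+1}+n+1.\tag{4}
$$
For some $s_0=O(n\log n)$, all coefficients of $g_{s_0}$ are $0$ or $-1$. We derive $g_s\le-1$ for $s=s_0,\dots,0$ in turn.

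We first derive $g_s\le n-1$. This needs no premise when $s=s_0$, and otherwise follows from $g_{s+1}\le-1$ by (4). It remains to pass from $g_s\le v$ to $g_s\le v-1$ for $v=n-1,\dots,0$.

Let $\Phi$ be a strict or weak linear inequality. On $\{0,1\}^n$ it can be written as $ax\le b$. For large $\mu$, the inequality $\mu(g_s(x)-v)+ax\le b$ expresses the condition "$g_s<v$, or $g_s=v$ and $\Phi$ holds". Denote it by $[\Phi]$. We use three steps.

1. The inequality $[a^1x\le b_1]$ follows from $g_s\le v$ and the first premise.
2. The inequality $[a^qx>b_q]$ follows from $[a^1x\le b_1]$ and premises $2,\dots,q-1$. Indeed, a point of $S$ with $g_s=v\ge0$ has $g\ge0$ by (4), and so violates one of the $q$ premises.
3. The inequality $g_s\le v-1$ follows from $[a^qx>b_q]$ and the last premise.

Altogether there are at most $(s_0+1)(3n+1)+1$ steps. ∎

We finish with the mixed 0/1 case. The argument is in the spirit of Haken's bottleneck counting for resolution [13].

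*Proof of Theorem 3* If $y>0$, the first $k$ inequalities of (1) force $x_i(u)\ge1$ for all $i$, which contradicts the last one. So $y\le0$ follows from (1).

Put $w=\lfloor m/(k+1)\rfloor-1$. We may assume $w\ge2$, since otherwise the claimed bound is less than $1$. Suppose that a $k$-derivation of $y\le0$ has length less than $2^{w+1}/(2m+1)$. Let
$$
T=\Big\{z\in\mathbb R^k_+:\sum_i z_i\le k\Big\},\qquad Z=\{u\in\{0,1\}^{2km}:x(u)\in T\}.
$$

For $u\in Z$, the point $(u,0)$ satisfies (1), and hence every derived inequality. Those with a nonpositive coefficient on $y$ therefore hold on all of $Z\times[0,1]$. We write each of the remaining inequalities, including those of (1), as $y\le\ell(u)$, and call $\ell$ a *bound*. Every bound is nonnegative on $Z$. Moreover,
$$
\text{if a derived bound vanishes at }u\in Z,\text{ then so does a bound among its premises.}\tag{5}
$$
Otherwise $(u,\varepsilon)$ would satisfy the premises and violate the conclusion for small $\varepsilon>0$.

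Call a bound *narrow* if, in each group $i$, all but at most $w$ of its coefficients have a common value $\alpha_i$. The other variables are its *exceptions*. The remaining bounds are *wide*. The bounds in (1) are narrow, with $\alpha\ne0$.

Let $Z_0$ consist of the points with exactly $m$ ones in each group, that is, with $x(u)=\mathbf 1$. All minimizers of a bound over $Z_0$ agree on every variable whose coefficient differs from the $m$th smallest coefficient in its group. A wide bound is therefore minimized on a fraction of $Z_0$ that is at most
$$
2^{2m-w-1}\Big/\binom{2m}{m}\le(2m+1)\,2^{-w-1}.
$$
Hence some $u^*\in Z_0$ minimizes no wide bound.

For each wide bound $\ell$, fix two variables of one group such that exchanging their values in $u^*$ decreases $\ell$. If $u\in Z$ agrees with $u^*$ on this pair, the same exchange stays in $Z$ and decreases $\ell$. Thus $\ell(u)>0$.

Call a bound *flat* if it is narrow, has $\alpha=0$, and vanishes at $u^*$. The final bound is flat, and those in (1) are not. Consider the first flat bound in the derivation. Freeze its exceptions, the exceptions of its narrow premises, and the pairs chosen for its wide premises. At most $(k+1)w\le m-k-1$ variables are frozen in each group.

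For each integer point $z\in T$, we can therefore choose $u(z)\in Z$ that agrees with $u^*$ on the frozen variables and satisfies $x(u(z))=z$. At all these points the flat bound vanishes and its wide premises are positive. A narrow premise $\ell$ satisfies
$$
\ell(u(z))=\ell(u^*)+\alpha\cdot(z-\mathbf 1).\tag{6}
$$
The right-hand side of (6) is nonnegative at the vertices of $T$, and hence on $T$.

Apply (5) at $u(z)$ for the $k+1$ points $z=\mathbf 1,\mathbf 1-e_1,\dots,\mathbf 1-e_k$. There are at most $k$ premises, so one narrow premise vanishes for two of these points. Their midpoint lies in the interior of $T$. The right-hand side of (6) is then identically zero, so this premise is flat. This contradicts the choice of the first flat bound. ∎
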